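# Nearly Minimax Policy Gradient Estimates by Direct Sampling When Single Actions Have Small Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Grudic and Ungar (2000) argued that an agent taking small steps can estimate the performance gradient by comparing pairs of actions, without Function Approximation (FA) of a value function. We study how accurate any such estimate can be. Episodes have $H$ steps, finitely many actions, and a bounded return that depends on the states. We assume that changing one action changes the distribution of the next state by at most $\kappa^2/H$ in triangular discrimination, as in discretized jump processes and in diffusions with noise in the controlled directions.

We present an algorithm, Relative Score Policy Gradient (*RSPG*), which uses no critic and no model. Up to a factor $O(\kappa\log^{5/2}n)$, its error after $n$ episodes is bounded by the size, in fourth moment, of an explicit norm of the matrix of policy scores met in one episode. The norm averages the leading singular values of this matrix, at most $\lceil\sqrt n\rceil$ of them. For fixed $\kappa$, we prove that this is optimal up to logarithms for *every* prescribed score matrix, in the worst case over environments, even among adaptive algorithms with arbitrary FA. For bounded scores and $D$ parameters, the minimax mean squared error is therefore $\min\{H,D,\sqrt n\}/n$ up to logarithms. In contrast, every estimate from on-policy episodes needs order $H$ of them in the worst case.

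## 1. Introduction

Policy Gradient (*PG*) algorithms follow an estimate of the gradient of the expected return $\rho(\theta)$. The estimate can be formed directly from sampled returns, as in REINFORCE (Williams, 1992), or through a learned value function, as in the *PIFA* algorithm of Sutton et al. (2000). Grudic and Ungar (2000) asked whether the value function is needed. They considered an agent that takes small steps, and proposed the Action Transition Policy Gradient (*ATPG*) algorithm, which compares the returns of two different actions executed in succession. Behind their proposal lies a quantitative question. How many episodes does a gradient estimate require when steps are small, and can direct sampling attain this number?

Later work showed that small steps are a serious obstacle. The variance of REINFORCE grows with the number of steps $H$, even when the duration of the episode is fixed (Munos, 2006; Park et al., 2021). The same growth appears in recent work on whether to use a critic (Wei et al., 2026).

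Several remedies are known. Munos (2006) gives a pathwise estimate for deterministic dynamics and a known reward gradient. Continuous time actor-critic methods rely on learned value functions (Jia & Zhou, 2022; Cheng et al., 2025). One can also perturb the $D$ policy parameters instead of the actions (Sehnke et al., 2010). In the analysis of Vemula et al. (2019), this exchanges a polynomial dependence on $H$ for one on $D$. Correlated exploration schemes lie between the two extremes (Rückstieß et al., 2008; van Hoof et al., 2017). Recent lower bounds address how the cost of policy optimization depends on accuracy (Cesani et al., 2026; Paczolay et al., 2026). To our knowledge, none of this work identifies the best accuracy with which the gradient of a given policy can be estimated.

This paper identifies the quantity that governs this accuracy when single actions have small effects, and shows that direct sampling attains it up to logarithms. One consequence is that an agent with bounded scores need not choose between paying for $H$ and paying for $D$. For fixed $\kappa$, accuracy $\epsilon$ takes $\tilde O(\epsilon^{-4})$ episodes however large both are, and the exponent cannot be improved.

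## 2. The Proposed RSPG Algorithm

At step $t$ the agent draws two candidate actions $a_t^+,a_t^-$ independently from its policy $\pi_t(s_t,\cdot\,;\theta)$, and computes their *relative score*

$$\phi_t=\psi_t(a_t^+)-\psi_t(a_t^-),\qquad \psi_t(a)=\nabla_\theta\log\pi_t(s_t,a;\theta). \tag{1}$$

As in ATPG, a step contributes only if the two actions differ.

Let $\Phi$ be the $H\times D$ matrix with rows $\phi_t$. For a nonempty set $T$ of steps, let $\Phi_T$ consist of the rows in $T$. Singular values $\sigma_k$ are listed in decreasing order and padded with zeros. For real $n\ge1$, define

$$\mathcal E_n(\Phi)=\frac1{\sqrt H}\max_{T}\ \frac1{K_T}\sum_{k=1}^{K_T}\sigma_k(\Phi_T),\qquad K_T=\left\lceil\sqrt{\frac{n|T|}{H}}\right\rceil. \tag{2}$$

When $T$ is the whole episode, the expression is the mean of the $\lceil\sqrt n\rceil$ largest singular values of $\Phi/\sqrt H$. Smaller sets account for difficulty that is concentrated in part of the episode. The function $\mathcal E_n$ is a norm, and it does not increase when rows are multiplied by numbers in $[-1,1]$.

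An agent that chooses between its candidates with a fair coin simply follows its policy, and the effects of its $H$ independent coins nearly cancel. RSPG biases the coin with a Gaussian vector $Z$ that persists through the episode, so that similar comparisons are decided in similar ways. The estimate is a multiple of the return times $Z$.

The covariance of $Z$ must cover the relative scores, and its trace controls the variance of the estimate. Directions in which $\Phi$ is small can be left uncovered at a small cost in bias. There are two difficulties. First, the rows of $\Phi$ arrive one at a time and depend on the exploration itself. Second, persistent exploration changes the states that are visited. We handle the first by an online covering procedure, and the second by randomizing the strength of the exploration.

Several ingredients are borrowed. The filter in Section 4.1 is a version of the online PCA of Karnin and Liberty (2015), analyzed here by an elliptical potential argument. The matrix square root comes from AdaGrad (Duchi et al., 2011). Shaping Gaussian noise to a matrix, maximizing spectral bounds over submatrices, and halving arguments are familiar from privacy and discrepancy theory (Nikolov et al., 2013). Randomized weights that cancel higher order bias go back to Polyak and Tsybakov (1990). Our lower bound hides latent variables behind random labels, as in Sekhari et al. (2021).

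## 3. Policy Gradient RL Formulation

An episode has states $s_1,\dots,s_{H+1}$ in an arbitrary measurable space, $M$ possible actions, and unknown transition kernels $P_t(\cdot\mid s,a)$. The return $R\in[0,1]$ has a distribution that depends on the episode only through its states, and $\rho(\theta)=E[R]$. The policy is positive and differentiable in $\theta\in\mathbb R^D$. To justify differentiation, we assume that its scores are bounded near the $\theta$ of interest. The size of this bound plays no role.

Our main assumption is that, for a known $\kappa\in[1,\sqrt H]$ and all $t,s,a,a'$,

$$\int\frac{(p-q)^2}{2(p+q)}\le\frac{\kappa^2}{H}, \tag{3}$$

where $p,q$ are densities of $P_t(\cdot\mid s,a)$ and $P_t(\cdot\mid s,a')$.

The left side is at most the total variation distance. Thus every environment satisfies (3) with $\kappa=\sqrt H$. With time step $\delta=1/H$, the following systems satisfy it with $\kappa$ independent of $\delta$.

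- A jump process that leaves its state with probability at most $\kappa^2\delta$ per step.
- A diffusion step $s'=s+\delta b(s,a)+\sqrt\delta B(s)\xi$, with $\xi$ standard Gaussian, in which every difference $b(s,a)-b(s,a')$ equals $B(s)v$ for some $\|v\|\le2\kappa$. By data processing it suffices to compare $N(\pm\mu,1)$ with $\mu\le\kappa\sqrt\delta$, for which the integral is $E\tanh(\mu^2+\mu\xi)\le\mu^2$.

No continuity in the state is required of the dynamics, the return or the policy.

The *record* of an episode consists of its states, candidates and return. It omits which candidate was executed. Let $E_0$ denote expectation when the candidates are chosen by a fair coin. Let $p^\pm$ be the densities of the next state under the two candidates, and set

$$\ell_t=\frac{p^+-p^-}{p^++p^-}(s_{t+1}).$$

Given the record up to the candidates at step $t$, the variable $\ell_t$ has mean zero and second moment at most $\kappa^2/H$. It is used only in the analysis.

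Let $Q_t(a)=E[R\mid s_1,\dots,s_t,\,a_t=a]$. Under the same conditioning, $R\ell_t$ has mean $(Q_t(a_t^+)-Q_t(a_t^-))/2$. The candidates are independent and the score has mean zero, so the policy gradient theorem gives

$$\nabla\rho=\sum_tE[\psi_t(a_t)Q_t(a_t)]=E_0\Big[R\sum_t\ell_t\phi_t\Big]. \tag{4}$$

If the vectors $r_t$ are determined by the record up to the candidates at step $t$, then

$$\Big\|E_0\Big[R\sum_t\ell_tr_t\Big]\Big\|^2\le\frac{\kappa^2}{H}\,E_0\Big\|\sum_tr_tr_t^\top\Big\|. \tag{5}$$

To see this, take the inner product with a unit vector, apply Cauchy–Schwarz, and use the orthogonality of martingale differences.

Throughout, matrix norms are operator norms, $A^\dagger$ is the pseudoinverse, and $\preceq$ is the semidefinite order. We take $n\ge2$ and write $\Lambda=\ln(n+1)$ and $m=\lceil\log_2n\rceil$. The letter $c$ denotes positive absolute constants, and an unsubscripted $\pi$ is the number.

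## 4. Relative Score Policy Gradient

### 4.1 Online Covering of the Relative Scores

A *filter* with threshold $\tau>0$ receives vectors one at a time. It maintains an orthogonal projector $P$, initially zero, with complement $P^\perp=I-P$.

Each received vector $\phi$ is fed in over one unit of an internal clock $x$. During this unit a matrix $\Sigma(x)$, initially zero, grows at rate $\phi\phi^\top$. Whenever the largest eigenvalue of $P^\perp\Sigma(x)P^\perp$ equals $\tau$, a corresponding unit eigenvector is added to the range of $P$. This is repeated if the eigenvalue is multiple. The output for $\phi$ is $y=\int P(x)\phi\,dx$, integrated over its unit of time.

**Lemma 1: Filtering** *Every input sequence satisfies $\sum(\phi-y)(\phi-y)^\top\preceq\tau I$. If the $K$ largest singular values of the matrix $A$ of inputs have mean at most $\sqrt\tau/2$, then*

$$\operatorname{tr}\Big[\Big(\sum yy^\top\Big)^{1/2}\Big]\le15K\ln(1+K^2)\sqrt\tau. \tag{6}$$

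**Proof:** At every time $x$,

$$\int_0^xP^\perp\phi\phi^\top P^\perp\,dx'=\tau P(x)+P^\perp(x)\Sigma(x)P^\perp(x).$$

Indeed, the two sides grow at the same rate between additions, and adding an eigenvector with eigenvalue $\tau$ changes neither side. The right side is at most $\tau I$. Since $\phi-y=\int P^\perp\phi\,dx$, Jensen's inequality gives the first claim.

We next count the added directions. Let them be $v_1,\dots,v_k$, added at times $x_1\le\dots\le x_k$, and write $|v|_j^2=v^\top\Sigma(x_j)v$. By construction,

$$|v_j|_j=\sqrt\tau,\qquad |v|_j\le\sqrt\tau\,\|v\|\quad\text{for }v\in\operatorname{span}(v_j,\dots,v_k).$$

Let $\Pi$ project onto the leading $\min\{K,D\}$ right singular vectors of $A$. The hypothesis gives $\sigma_K(A)\le\sqrt\tau/2$ and $\sigma_1(A)\le K\sqrt\tau/2$. Because $\Sigma(x_j)\preceq A^\top A$, we have $|(I-\Pi)v|_j\le\sqrt\tau\|v\|/2$ for every $v$. With $p_j=\Pi v_j$, the triangle inequality gives

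$$|p_j|_j\ge\tfrac12\sqrt\tau,\qquad |\Pi v|_j\le\tfrac32\sqrt\tau\,\|v\|\quad\text{for }v\in\operatorname{span}(v_j,\dots,v_k). \tag{7}$$

On the range of $\Pi$, define

$$\Gamma_j=\Pi\Sigma(x_j)\Pi,\qquad W_j=K^{-2}I+\sum_{i\ge j}p_ip_i^\top.$$

The bound on $\sigma_1(A)$ and the second part of (7) give

$$\|\Gamma_j^{1/2}W_j\Gamma_j^{1/2}\|\le\frac\tau4+\frac{9\tau}4.$$

Hence $\Gamma_j\preceq(5\tau/2)W_j^{-1}$. The first part of (7) now yields $p_j^\top W_j^{-1}p_j\ge1/10$, so

$$\det W_{j+1}=(1-p_j^\top W_j^{-1}p_j)\det W_j\le0.9\det W_j.$$

The $v_j$ are orthonormal, so $W_1\preceq(1+K^{-2})I$, while $W_{k+1}=K^{-2}I$. It follows that

$$k\le\bar k:=10K\ln(1+K^2).$$

Let $Y$ be the matrix of outputs and $P$ the final projector. Then $Y=AP-(A-Y)P$, and both terms have rank at most $k$. Since $\bar k\ge K$, the singular values of the first term sum to at most $\bar k\sqrt\tau/2$. By the first claim, those of the second sum to at most $\bar k\sqrt\tau$. The left side of (6) is the sum of the singular values of $Y$, so (6) follows. □

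**Lemma 2: Online Covering** *Given $H$ and $n$, there is a deterministic procedure that reads arbitrary vectors $\phi_1,\dots,\phi_H$ and, after reading $\phi_t$, outputs a vector $z_t$ and a matrix $C_t$. With $C_0=0$ and $r_t=\phi_t-z_t$, these satisfy*

$$C_{t-1}\preceq C_t,\qquad z_tz_t^\top\preceq C_t, \tag{8}$$

$$\Big\|\sum_tr_tr_t^\top\Big\|\le c\Lambda H\,\mathcal E_n(\Phi)^2,\qquad \operatorname{tr}C_H\le c\Lambda^3n\,\mathcal E_n(\Phi)^2. \tag{9}$$

**Proof:** We first describe a run with a guess $\epsilon>0$ of $\mathcal E_n(\Phi)$. Set $\tau=4H\epsilon^2$. For $j=0,\dots,m-1$, set

$$H_j=2^{-j}H,\qquad K_j=\big\lceil\sqrt{2^{-j}n}\,\big\rceil,\qquad B_j=30\Lambda K_j\sqrt\tau.$$

Since $2^{-j}n>1$, we have $K_j^2\le4nH_j/H$ and $\ln(1+K_j^2)\le2\Lambda$.

The run has $m$ layers, each with its own filter of threshold $\tau$. Every $\phi_t$ enters layer $0$. A layer $j$ that receives $\phi_t$ computes its filter output $y$ and adds $yy^\top$ to a matrix $S_j$, initially zero. It then sets

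$$C^{(j)}=\frac{4B_j}{H_j}S_j^{1/2}.$$

If $yy^\top\preceq C^{(j)}$, the layer accepts the vector and we output $z_t=y$. Otherwise it passes $\phi_t$ to the next layer. A vector passed by the last layer is *discarded*, with $z_t=0$. We take $C_t=\sum_jC^{(j)}$. The matrix square root is monotone, so (8) holds.

Call the run *valid* while both of the following hold:

- $\operatorname{tr}S_j^{1/2}\le B_j$ for every $j$.
- The sum of $\phi_t\phi_t^\top$ over discarded vectors is at most $\tau I$.

By the first claim of Lemma 1, a valid run satisfies

$$\sum r_tr_t^\top\preceq(m+1)\tau I,\qquad \sum_j\operatorname{tr}C^{(j)}\le\sum_j\frac{4B_j^2}{H_j}\le cm\Lambda^2n\epsilon^2. \tag{10}$$

We claim that a run with $\epsilon\ge\mathcal E_n(\Phi)$ stays valid. Suppose that layer $j$ receives a set $T$ of at most $H_j$ rows, as layer $0$ does. Then $K_T\le K_j$, so the $K_j$ largest singular values of $\Phi_T$ have mean at most $\epsilon\sqrt H=\sqrt\tau/2$. Lemma 1 gives $\operatorname{tr}S_j^{1/2}\le B_j$.

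Lemma 10 of Duchi et al. (2011) states that, for any vectors $y_1,\dots,y_k$ and $U_i=\sum_{l\le i}y_ly_l^\top$,

$$\sum_{i\le k}y_i^\top(U_i^{1/2})^\dagger y_i\le2\operatorname{tr}U_k^{1/2}.$$

For the outputs of layer $j$, the right side is at most $2B_j$. Each passed vector contributes more than $4B_j/H_j$ to the left side. Hence at most $H_j/2$ vectors are passed, which completes an induction on $j$.

The discarded set $T$ therefore has at most $2^{-m}H\le H/n$ elements. If it is nonempty, then $K_T=1$ and $\sigma_1(\Phi_T)^2\le H\epsilon^2\le\tau$. This proves the claim.

It remains to remove the guess. Output zeros until the first nonzero $\phi_t$, and then start with $\epsilon=\|\phi_t\|/(\sqrt n+\sqrt H)$. Taking $T=\{t\}$ in (2) shows that $\epsilon\le\mathcal E_n(\Phi)$.

If processing a vector would invalidate the run, undo that processing and freeze the run's matrices. Then double $\epsilon$ and start a fresh run with the same vector. Frozen matrices remain in the sum defining $C_t$, so (8) is preserved.

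By the claim, which applies equally to a run started in mid-episode, no guess exceeds $2\mathcal E_n(\Phi)$. The squares of the guesses sum to at most $(16/3)\mathcal E_n(\Phi)^2$. Summing (10) over the runs gives (9). □

### 4.2 RSPG Approximation

At the start of an episode the agent draws an exploration strength $h$ and a weight $\omega$. Let $x_j=(2j-1)\pi/(2m)$ for $j=1,\dots,2m$. The interpolation formula of Riesz (1914) states that every trigonometric polynomial $f$ of degree at most $m$ satisfies

$$f'(0)=\sum_{j=1}^{2m}\frac{(-1)^{j+1}f(x_j)}{4m\sin^2(x_j/2)}.$$

Taking $f(x)=\sin mx$ shows that the numbers $1/(4m^2\sin^2(x_j/2))$ sum to one. Draw $j$ with these probabilities, and set $h=(\sin x_j)/\kappa$ and $\omega=(-1)^{j+1}m$. Taking $f(x)=\sin^kx$ gives

$$E[\omega(\kappa h)^k]=\mathbf 1\{k=1\},\qquad 0\le k\le m. \tag{11}$$

At step $t$ the agent draws its candidates and obtains $z_t,C_t$ from Lemma 2. Starting from $Z_0=0$, it draws a fresh standard Gaussian vector $\xi_t$ and sets

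$$Z_t=Z_{t-1}+(C_t-C_{t-1})^{1/2}\xi_t,\qquad u_t=\sqrt{z_t^\top C_t^\dagger z_t}\ \operatorname{sign}(z_t^\top C_t^\dagger Z_t). \tag{12}$$

By (8), $|u_t|\le1$. The agent executes $a_t^+$ with probability $(1+hu_t)/2$, and otherwise executes $a_t^-$. The estimate from this episode is

$$G=\sqrt{\pi/2}\ \kappa\,\omega\,R\,Z_H. \tag{13}$$

**Theorem 1: RSPG Approximation** *In the setting of Section 3, assume (3), and let*

$$\bar{\mathcal E}=\big(E_0[\mathcal E_n(\Phi)^4]\big)^{1/4},\qquad \Delta=c\,\kappa\,\Lambda^{5/2}\,\bar{\mathcal E},$$

*for a sufficiently large absolute constant $c$. Then*

$$\|E[G]-\nabla\rho\|\le\Delta,\qquad E\|G\|^2\le n\Delta^2. \tag{14}$$

*In particular, the average of $G$ over $n$ independent episodes has mean squared error at most $2\Delta^2$.*

**Proof:** Let $V=(E_0[(\operatorname{tr}C_H)^2])^{1/2}$. By (9), $V\le c\Lambda^3n\bar{\mathcal E}^2$.

Write $E_h$ for expectation at a fixed strength $h$. When $h=0$, the record is independent of $\xi=(\xi_1,\dots,\xi_H)$. For general $h$, the next state has conditional density

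$$\frac{1+hu_t}2p^++\frac{1-hu_t}2p^-=(1+hu_t\ell_t)\,\frac{p^++p^-}2.$$

The executed action affects the rest of the episode only through this state. Hence the joint law of $\xi$ and the record has density

$$L(h)=\prod_{t=1}^H(1+hu_t\ell_t)=\sum_{k=0}^Hh^kL_k$$

with respect to its law at $h=0$.

Let $L_{k,t}$ be the coefficient of $h^k$ in the product of the first $t$ factors. Then $L_{k,t}=L_{k,t-1}+u_t\ell_tL_{k-1,t-1}$, and $\ell_t$ has conditional mean zero. Therefore

$$E_0L_{k,t}^2\le E_0L_{k,t-1}^2+\frac{\kappa^2}HE_0L_{k-1,t-1}^2.$$

Induction, and the same conditioning applied to $L(h)$, give

$$E_0L_k^2\le\binom Hk\Big(\frac{\kappa^2}H\Big)^k\le\frac{\kappa^{2k}}{k!},\qquad E_0L(h)^2\le\Big(1+\frac{h^2\kappa^2}H\Big)^H\le e. \tag{15}$$

We first bound the second moment of $G$. For every $h$, the vector $\xi_t$ is independent of $(Z_{t-1},C_{t-1},C_t)$. Thus

$$E_h\|Z_H\|^2=E_h\operatorname{tr}C_H=E_0[L(h)\operatorname{tr}C_H]\le\sqrt e\,V.$$

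It follows that $E\|G\|^2\le c\kappa^2m^2V$, which is the second part of (14).

For the mean, write

$$E_h[RZ_H]=\sum_kh^kF_k,\qquad F_k=E_0[RZ_HL_k].$$

Since $E_0\|Z_H\|^2\le V$, Cauchy–Schwarz and (15) give $\|F_k\|\le\sqrt V\kappa^k/\sqrt{k!}$. By (11), and because $(m+1)!\ge2^m\ge n$,

$$\big\|E[G]-\sqrt{\pi/2}\,F_1\big\|\le c\kappa m\sqrt V\sum_{k>m}\frac1{\sqrt{k!}}\le c\kappa m\sqrt{V/n}. \tag{16}$$

To compute $F_1$, condition on the record under $h=0$. All $C_t$ and $z_t$ are then fixed. The variables $Z_H$ and $g_t=z_t^\top C_t^\dagger Z_t$ are centered and jointly Gaussian, with

$$\operatorname{Var}g_t=z_t^\top C_t^\dagger z_t,\qquad \operatorname{Cov}(Z_H,g_t)=C_tC_t^\dagger z_t=z_t.$$

The last equality holds because (8) puts $z_t$ in the range of $C_t$. Regressing $Z_H$ on $g_t$ shows that $Z_Hu_t$ has conditional mean $\sqrt{2/\pi}\,z_t$. Since $L_1=\sum_tu_t\ell_t$, equation (4) gives

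$$\sqrt{\pi/2}\,F_1=E_0\Big[R\sum_t\ell_tz_t\Big]=\nabla\rho-E_0\Big[R\sum_t\ell_tr_t\Big].$$

By (5) and (9), the last term has norm at most $c\kappa\sqrt\Lambda\,\bar{\mathcal E}$. Together with (16), this proves the first part of (14). □

### 4.3 Episodic RSPG Algorithm

Grudic and Ungar obtained their best results by updating the policy after every episode. RSPG can be used in the same way. Let $\Theta$ be a compact convex set of diameter $B$, and let $\Delta>0$ be such that (14) holds throughout $\Theta$. Starting from $\theta_1\in\Theta$, repeat the following for $l=1,\dots,n$.

**STEP 1:** *Sample.* Run one episode at $\theta_l$ and compute $G_l$ from (13).

**STEP 2:** *Update.* Let $\theta_{l+1}$ be the projection onto $\Theta$ of $\theta_l+\alpha G_l$, where $\alpha=B/(n\Delta)$.

For every $\theta^*\in\Theta$, telescoping $\|\theta_l-\theta^*\|^2$ as in Zinkevich (2003) gives

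$$\sum_l\langle G_l,\theta^*-\theta_l\rangle\le\frac{B^2}{2\alpha}+\frac\alpha2\sum_l\|G_l\|^2.$$

Taking expectations and using (14), we obtain

$$\frac1n\sum_lE\langle\nabla\rho(\theta_l),\theta^*-\theta_l\rangle\le2B\Delta.$$

If $\rho$ is concave on $\Theta$, the average iterate is therefore within $2B\Delta$ of the optimum over $\Theta$ in expectation.

## 5. Arbitrary Episodic Algorithms

We now allow any algorithm that runs $n$ episodes and then outputs an estimate $\hat g$. It sees every state and return, may select its actions by any adaptive rule, and may fit any critic or model.

Fix any $H\times D$ matrix $\Phi^*$ with rows $\phi_t^*$. Consider, at $\theta=0$, the policy

$$\pi_t(s,a;\theta)\propto\exp\big(a\langle\phi_t^*,\theta\rangle/2\big),\qquad a\in\{-1,1\}. \tag{17}$$

Its relative scores lie in $\{0,\pm\phi_t^*\}$. Hence Theorem 1 applies with $\bar{\mathcal E}\le\mathcal E_n(\Phi^*)$ in every environment satisfying (3).

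**Theorem 2: Lower Bound for Every Score Matrix** *For every $\Phi^*$, $n$ and $\kappa\in[1,\sqrt H]$, there is a family of environments on a common finite state space, all satisfying (3), with the following property. Every algorithm for estimating the gradient of (17) has, on some member of the family,*

$$E\|\hat g-\nabla\rho\|^2\ge c\,\kappa^2\,\mathcal E_{\kappa^2n}(\Phi^*)^2. \tag{18}$$

**Proof:** Let $\beta=\kappa/\sqrt H\le1$. Let $T$ attain the maximum in $\mathcal E_{\kappa^2n}(\Phi^*)$, and put $K=\lceil\sqrt{n\beta^2|T|}\rceil$.

*The environments.* The states are $\{1,\dots,N\}$, with $N$ even, and $s_1$ is fixed. An unknown function $f$ labels half of the states $+1$ and the other half $-1$. The transitions are

$$P_t(s'\mid s,a)=\frac{1+\beta af(s')}N.$$

For two different actions, the integral in (3) equals $\beta^2$. The label $y_t=f(s_{t+1})$ has conditional mean $\beta a_t$.

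For an unknown $w\in\mathbb R^T$ with $\|w\|\le1$, the return is Bernoulli with mean

$$\mu_w(y)=\frac12+\frac14\operatorname{Im}\prod_{t\in T}(1+\mathrm i\,w_ty_t).$$

For $y\in[-1,1]^H$ the product has modulus at most $\sqrt e$. Thus $\mu_w\in(0,1)$ and $\mu_w(1-\mu_w)\ge(4-e)/16$.

The function $\mu_w$ is affine in each $y_t$. Under (17), the labels are independent with means $\beta\tanh(\langle\phi_t^*,\theta\rangle/2)$. Consequently,

$$\nabla\rho(0)=\frac\beta8\sum_{t\in T}w_t\phi_t^*. \tag{19}$$

This does not depend on $f$. We may assume that $\hat g$ lies in the bounded convex set of vectors (19), since projection onto that set cannot increase the error.

*The states are uninformative.* Draw $f$ uniformly. Generate each transition by first drawing $y_t$, and then drawing a uniform state with that label. Condition on the entire past and on $y_t$. The new state has been generated before with probability at most $2nH/N$. Otherwise, by symmetry, it is uniform over the states not yet generated.

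The whole interaction is therefore within total variation $3(nH)^2/N$ of one in which the displayed states are independent and uniform. Since the loss is bounded independently of $N$, it suffices to prove the bound for this second experiment and then take $N$ large.

In the second experiment the states serve only as extra random coins. The agent chooses an action sequence $a$ and observes a Bernoulli return with mean $\mu_w(\beta a)$.

*The information in the returns.* Let $k$ range over the indices $k\le K$ for which $\sigma_k=\sigma_k(\Phi_T^*)$ is positive. Let $b_k,d_k$ be the corresponding left and right singular vectors. Set $w=\sum_k\zeta_kb_k$, where the $\zeta_k$ are independent with density $\sqrt K\cos^2(\pi\sqrt K\zeta/2)$ on $|\zeta|\le K^{-1/2}$. Then $\|w\|\le1$, and

$$\nabla\rho(0)=\frac\beta8\sum_k\sigma_k\zeta_kd_k.$$

Let $I_k$ be the Fisher information about $\zeta_k$ in the whole interaction, averaged over the prior. The agent's rule for choosing actions does not depend on $\zeta$, and the likelihood scores of successive returns are martingale differences. Writing $\mu_l$ for the mean return given the actions of episode $l$, we have

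$$I_k=E\sum_{l=1}^n\frac{(\partial\mu_l/\partial\zeta_k)^2}{\mu_l(1-\mu_l)}. \tag{20}$$

Now $|\partial\mu_l/\partial w_t|\le\beta\sqrt e/4$, and the $b_k$ are orthonormal. Whatever actions are chosen,

$$\sum_kI_k\le\frac e{4-e}\,n\beta^2|T|\le3K^2.$$

The van Trees inequality (Gill & Levit, 1995) applies to a smooth likelihood and a smooth prior that vanishes at the ends of its interval. It states that the Bayes mean squared error is at least the reciprocal of the sum of the average Fisher information and the Fisher information of the prior. Here the latter is $\pi^2K$.

Apply this inequality to $\zeta_k$ with the other coordinates fixed, and average over them using Jensen's inequality. Since the $d_k$ are orthonormal,

$$E\|\hat g-\nabla\rho\|^2\ge\frac{\beta^2}{64}\sum_k\frac{\sigma_k^2}{I_k+\pi^2K}. \tag{21}$$

By Cauchy–Schwarz, the right side is at least

$$\frac{\beta^2}{64}\cdot\frac{(\sum_k\sigma_k)^2}{(3+\pi^2)K^2}=c\,\kappa^2\,\mathcal E_{\kappa^2n}(\Phi^*)^2.$$

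Some pair $(f,w)$ has error at least the average over the prior. □

An environment satisfying (3) with $\kappa=1$ also satisfies it for larger $\kappa$. Theorems 1 and 2 therefore show that, for every $\Phi^*$, the minimax mean squared error for the policy (17) lies between constant multiples of

$$\mathcal E_n(\Phi^*)^2\qquad\text{and}\qquad\kappa^2\Lambda^5\,\mathcal E_n(\Phi^*)^2.$$

## 6. Episodic REINFORCE, PIFA and ATPG

At a fixed $\theta$, these three algorithms all draw their actions from the policy itself. They differ only in how they process the episodes. The next theorem limits every such method.

**Theorem 3: On-Policy Estimates** *In the setting of Theorem 2, suppose that all actions are drawn from (17) at $\theta=0$. Then, for a suitable family of environments, (18) can be replaced by*

$$E\|\hat g-\nabla\rho\|^2\ge c\,\frac{\kappa^2}{H}\cdot\frac1K\sum_{k=1}^K\sigma_k(\Phi^*)^2,\qquad K=\left\lceil\frac{\kappa^2n}H\right\rceil. \tag{22}$$

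**Proof:** Use the preceding construction with $T=\{1,\dots,H\}$ and this value of $K$. The actions are now independent fair signs. For complex $\lambda$, define

$$X(\lambda)=\prod_t\big(1+\mathrm i\beta(w_t+\lambda b_{k,t})a_t\big).$$

By independence,

$$E|X(\lambda)|^2=\prod_t\big(1+\beta^2|w_t+\lambda b_{k,t}|^2\big)\le\exp\big(\beta^2(1+|\lambda|)^2\big).$$

Cauchy's formula on the circle $|\lambda|=1/\beta$ gives $E|X'(0)|^2\le e^4\beta^2$. Since $\partial\mu_l/\partial\zeta_k=\operatorname{Im}X'(0)/4$, equation (20) yields

$$I_k\le\frac{e^4}{4-e}\,n\beta^2\le43K.$$

Substitution in (21) proves (22). □

By (4) and (5), the gradient of (17) always satisfies $\|\nabla\rho\|^2\le\kappa^2\sigma_1(\Phi^*)^2/H$. Thus, with $n\le H/\kappa^2$ on-policy episodes, no estimate improves on the constant estimate zero by more than a constant factor in the worst case. Neither selecting among the samples nor fitting a critic changes this.

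This may seem to conflict with the unbiasedness theorem of Grudic and Ungar (2000), which we have not used. Their sampled returns, with discount $\gamma$ and rewards $r$, satisfy

$$\hat Q_t-\hat Q_{t+1}=r_{t+1}-(1-\gamma)\hat Q_{t+1}.$$

If $\gamma=1$ and the reward arrives at the end, every ATPG term before the last is zero, whatever the gradient. The difficulty is that $\hat Q_t$ need not remain unbiased after conditioning on $a_{t+1}$, and errors of order $\delta$ accumulate over $1/\delta$ steps. RSPG keeps their comparison of two actions, but also changes how the actions are sampled.

## 7. Analytical Evaluation

We evaluate (2) for several kinds of policies. If a matrix $A$ has rank at most $k$ and rows of norm at most $b$, then

$$\mathcal E_n(A)\le b\sqrt{\frac{\min\{k,\lceil\sqrt n\rceil\}}n}. \tag{23}$$

Indeed, the $K_T$ largest singular values of $A_T$ sum to at most $b\sqrt{|T|\min\{k,K_T\}}$, and $\sqrt{n|T|/H}\le K_T\le\lceil\sqrt n\rceil$.

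### 7.1 Scores with Regularity

Suppose that $\|\psi_t(a)\|\le1$, and that the score vectors change at only $k$ steps of the episode. A stationary policy that is constant on each of a set of regions is an example, with $k$ the number of boundary crossings. Then $\Phi$ has rank at most $M(k+1)$, and

$$\mathcal E_n(\Phi)^2\le\frac{4M(k+1)}n.$$

For such policies the error is controlled by the number of transitions rather than the number of steps.

Suppose instead that $\|\psi_t(a)\|\le b$ and $\|\psi_t(a)-\psi_{t'}(a)\|\le b(|t-t'|/H)^\nu$ for some $\nu>0$. Let $\Psi_a$ have rows $\psi_t(a)$, so that $\mathcal E_n(\Phi)\le\sum_a\mathcal E_n(\Psi_a)$. Approximate $\Psi_a$ by holding its rows constant on $2^j$ dyadic blocks of time. Successive approximations differ by a matrix of rank at most $2^{j+1}$, with rows of norm at most $b2^{-j\nu}$. Summing (23) over $j$ gives, for a constant $c_\nu$,

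$$\mathcal E_n(\Phi)\le c_\nu Mb\cdot\begin{cases}n^{-1/2}&\nu>1/2,\\ \Lambda n^{-1/2}&\nu=1/2,\\ n^{-1/4-\nu/2}&\nu<1/2.\end{cases}$$

In Theorem 1, the constant $b$ may be random, and it enters through its fourth moment.

### 7.2 Arbitrary Bounded Scores

**Corollary: Worst Case Rate** *Consider all environments satisfying (3) and all policies with $D$ parameters and $\|\psi_t(a)\|\le1$. The minimax mean squared error from $n$ episodes lies between absolute constant multiples of*

$$\frac{\min\{H,D,\sqrt n\}}n\qquad\text{and}\qquad\kappa^2\Lambda^5\,\frac{\min\{H,D,\sqrt n\}}n.$$

*For on-policy estimates it is at least $c\min\{\kappa^2,H/n\}$, even when $D=1$.*

**Proof:** The upper bound follows from Theorem 1 and (23).

For the lower bound, let $k=\min\{H,D,\lfloor\sqrt n\rfloor\}$, and let the rows of $\Phi^*$ cycle through $k$ orthonormal vectors. This matrix has $k$ singular values of size at least $\sqrt{H/(2k)}$. Taking $T$ to be the whole episode gives $\mathcal E_n(\Phi^*)^2\ge k/(8n)$. Now apply Theorem 2 with $\kappa=1$.

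For the last claim, apply Theorem 3 with all rows equal to the same unit vector, so that $\sigma_1(\Phi^*)^2=H$. □

## 8. Discussion and Conclusion

We have shown that, when single actions have small effects in the sense of (3), the norm (2) controls the error of a directly sampled gradient estimate. For fixed $\kappa$ and each prescribed score matrix, no algorithm improves on this by more than logarithmic factors in the worst case over environments. In this sense Grudic and Ungar were right that FA is unnecessary. The gain cannot come from selecting among on-policy samples, however. RSPG obtains it by making related comparisons between actions agree.

The results have several limits. Deterministic dynamics generally satisfy (3) only with $\kappa=\sqrt H$, so our bounds are not uniform in the step size for such systems. The upper and lower bounds on mean squared error can differ by a factor of order $\kappa^2\Lambda^5$. The lower bounds use large state spaces with no known structure, and prior knowledge of the value function may still help. They also use scores that do not depend on the state. A particular feedback policy may be easier than Theorem 1 suggests, if its scores point in unrelated directions in different episodes. Finally, RSPG requires eigendecompositions during the episode, our constants are large, and we have not tested it experimentally.
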